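# On Cut Polytopes and Single-Crossing Minors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kamiński showed that the max-cut problem can be solved in polynomial time on graphs that exclude a fixed *single-crossing* graph as a minor. We give a polyhedral counterpart of this result, and we prove its converse. A class of graphs excludes a single-crossing minor if and only if, for some fixed $w$, its cut polytopes are the projections of the relaxation given by the valid inequalities whose support has treewidth at most $w$. This remains true if one adds all collapsings of those inequalities, and all valid inequalities whose coefficients come from a matrix of rank at most $w$. The converse rests on a family of facets of the cut polytope of the complete graph, obtained from 4-connected Eulerian plane triangulations. We also construct single-crossing graphs whose cut polytopes have facets with exponentially large coefficients.

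**Keywords.** Max-cut, polytope, graph minor, treewidth.

**AMS subject classification.** 90C27, 90C57, 05C83.

## 1 Introduction

In the *max-cut problem* (MCP), one seeks a cut of maximum weight in a graph $G$ whose edge weights may have either sign. Equivalently, one maximises a linear function over the *cut polytope* $\mathrm{CUT}(G)$, whose vertices are the incidence vectors of the cuts. A common approach is to relax the cut polytope of the complete graph, keeping only the inequalities in some chosen family $F$. Following Kaparis, Letchford and Mourtos [12], we call $G$ *$F$-friendly* if this relaxation projects exactly onto $\mathrm{CUT}(G)$.

For the triangle inequalities, the friendly graphs are those with no $K_5$ minor [3, 4]. On the algorithmic side, much more is known. Call a graph *single-crossing* if it has a drawing in the plane with at most one crossing. Kamiński [11] proved that the MCP is polynomially solvable whenever a fixed single-crossing graph is excluded as a minor. The lack of a matching polyhedral result was pointed out by Chimani *et al.* [7] and in [12]. Both papers treat particular small excluded minors.

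We show that Kamiński's classes are exactly those that can be handled by inequalities of bounded treewidth. Let $T_w$ consist of the valid inequalities whose support has treewidth at most $w$, together with everything obtained from them by identifying nodes. Our main result, Theorem 3, is that

> *a class of graphs is $T_w$-friendly for some $w$ if and only if it excludes some single-crossing graph as a minor.*

The class need not be minor-closed. The statement is unchanged if one also allows all hypermetric, gap and positive semidefinite inequalities.

The "if" part is a short deduction from known theorems. The work lies in the converse, which has two steps. First, we turn every 4-connected Eulerian plane triangulation into a facet of the cut polytope of a complete graph, with a single-crossing support (Theorem 1). These facets include the pentagonal and odd bicycle wheel inequalities, and to our knowledge the general family is new. Second, we show that such a facet is not implied by $T_w$ once its support has treewidth at least $3w+7$ (Theorem 2). This does not follow merely from its being a facet. Identifying nodes can increase treewidth without bound, and $T_w$ contains infinitely many inequalities on any given node set.

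One might hope instead for a description of $\mathrm{CUT}(G)$ with small coefficients, as is known when $K_5$ or $K_{3,3}$ is excluded. Theorem 4 shows that there is none in the original edge variables, even for single-crossing graphs of bounded treewidth.

The paper is organised as follows. Section 2 recalls earlier work. Section 3 introduces $T_w$ and proves the "if" part. The facets are derived in Section 4, and the converse is proved in Section 5. Section 6 deals with large coefficients, and Section 7 lists some open questions.

### 1.1 Notation and terminology

Graphs are finite and simple, except for an auxiliary network in Section 6. We write $\mathrm{CUT}_n$ for $\mathrm{CUT}(K_n)$, $\mathrm{tw}(G)$ for the treewidth of $G$, and $x(E)$ for $\sum_{e\in E}x_e$. The *support* of an inequality is the graph formed by the edges with non-zero coefficients. Outside Section 6, "valid" means valid for the cut polytope of a complete graph. A *$k$-sum* glues two graphs along a clique of size $k$, and may then delete edges of that clique.

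We describe a cut by a vector of *signs* $s\in\{\pm1\}^V$, so that $x_{uv}=(1-s_us_v)/2$. A node set stands for the sign vector that is positive exactly on that set. A *quadratic* is a function $q=\alpha_0+\sum\alpha_{uv}x_{uv}$, where the sum is over all pairs of nodes. We regard it as a function of $x$ or of $s$, as convenient. Flipping the sign of $v$ changes $q$ by

$$s_v\sum_{u\ne v}\alpha_{uv}s_u. \tag{1}$$

For $S\subseteq V$, we let $J_S$ be the space of real functions of $s$ that depend only on the signs in $S$.

## 2 Literature Review

We cover graph minors in Subsection 2.1 and cut polytopes in Subsection 2.2.

### 2.1 Graph minors

Two results will be needed.

1. Robertson and Seymour [16] proved that, for every single-crossing graph $H$, there is an integer $w$ with the following property. Every graph with no $H$ minor can be built, by $k$-sums with $k\le3$, from planar graphs and graphs of treewidth at most $w$.

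2. Seymour and Thomas [18] proved that a graph $G$ of treewidth at least $k$ has a *haven*. This assigns to each set $S$ of at most $k$ nodes a component $Z(S)$ of $G-S$, in such a way that $Z(S')\subseteq Z(S)$ whenever $S\subseteq S'$.

### 2.2 Cut polytopes

Many families of valid inequalities are surveyed in [9]. The hypermetric, gap and positive semidefinite inequalities all have coefficients of the form $\alpha_{uv}=b_ub_v$. The odd bicycle wheel inequalities [4], their subdivisions [6] and the 2-circulant inequalities [15] have supports of treewidth at most four. See [14] for a separation algorithm that covers both the odd bicycle wheel and the 2-circulant inequalities.

For a family $F$ of valid inequalities, let $P_n(F)$ be the set of points satisfying all members of $F$ on $n$ nodes. A graph $G=(V,E)$ with $n$ nodes is *$F$-friendly* if the projection of $P_n(F)$ onto $\mathbb R^E$ is $\mathrm{CUT}(G)$. As in [12], families are closed under permuting nodes, switching and adding nodes with zero coefficients. We use the following facts.

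- If $F$ contains the triangle inequalities and the bounds $0\le x_e\le1$, then planar graphs are $F$-friendly [3, 4].
- For $k\le3$, a $k$-sum of $F$-friendly graphs is $F$-friendly. This is [12, Proposition 1], which is based on [2].

It is also shown in [12] that inequalities on at most five nodes suffice when a certain six-node graph $G_{12}$ is excluded. Chimani *et al.* [7] described the cut polytopes of $K_{3,3}$-minor-free graphs, and found that all facets have coefficients in $\{0,\pm1\}$. Their Question 1 asks for descriptions when other single-crossing graphs are excluded.

## 3 Inequalities of Bounded Treewidth

Subsection 3.1 defines our families, and Subsection 3.2 gives the counterpart of Kamiński's theorem. Subsection 3.3 gives a way to certify that a point lies in $P_n(T_w)$. Throughout, $w\ge2$.

### 3.1 Definition

Take an inequality $\sum\alpha_{ij}x_{ij}\le\beta$ on a node set $Y$, and any map $\varphi:Y\to V$. The corresponding *collapsing* [8] is the inequality $\sum\alpha_{ij}x_{\varphi(i)\varphi(j)}\le\beta$ on $V$, where $x_{uu}$ is read as zero. Collapsing preserves validity.

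**Definition 1** *The family $T_w$ consists of all collapsings of valid inequalities whose support has treewidth at most $w$. The family $L_w$ consists of all valid inequalities whose coefficients are the off-diagonal entries of a symmetric matrix of rank at most $w$.*

Both families are closed under collapsing and switching. All the families named in the first paragraph of Subsection 2.2 lie in $T_4\cup L_1$.

The next lemma is essentially [12, Theorem 1]. We include a proof for the present form of collapsing.

**Lemma 1** *If $F$ is closed under collapsing, then every minor of an $F$-friendly graph is $F$-friendly.*

**Proof.** Let $G'$ be a minor of an $F$-friendly graph $G$. Let $\varphi$ map each branch set to its node of $G'$, and the other nodes of $G$ arbitrarily. If $x$ satisfies $F$ on $V(G')$, then the point with entries $x_{\varphi(i)\varphi(j)}$ satisfies $F$ on $V(G)$. Its restriction to $E(G)$ is thus a convex combination of cuts. It vanishes inside the branch sets, which are connected, so none of these cuts splits a branch set. Hence the restriction of $x$ to $E(G')$ lies in $\mathrm{CUT}(G')$. □

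### 3.2 A counterpart of Kamiński's theorem

**Proposition 1** *For every single-crossing graph $H$, there is a $w$ such that all $H$-minor-free graphs are $T_w$-friendly.*

**Proof.** A graph of treewidth at most $w$ is $T_w$-friendly, since every inequality valid for its cut polytope belongs to $T_w$. Planar graphs are $T_w$-friendly, since $T_w$ contains the triangle inequalities and bounds. The result follows from the Robertson–Seymour theorem and closure under $k$-sums with $k\le3$. □

### 3.3 A certificate of membership

The following lemma uses variable elimination, as in [5].

**Lemma 2** *Let $|V|=n$ and $x^*\in\mathbb R^{\binom n2}$. Suppose that $\Phi$ is a real function on the union of the spaces $J_S$ with $|S|\le w+1$, and that on each of these spaces:*

*(i) $\Phi(h+h')\le\Phi(h)+\Phi(h')$;*

*(ii) $\Phi(h)\le0$ whenever $h\le0$;*

*(iii) $\Phi(q)=q(x^*)$ whenever $q$ is a quadratic.*

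*Then $x^*\in P_n(T_w)$.*

**Proof.** Let $\sum\alpha_{ij}x_{ij}\le\beta$ be valid on $Y$, with support of treewidth at most $w$, and let $\varphi:Y\to V$. The support lies in a chordal graph on $Y$ whose cliques have at most $w+1$ nodes. For a function $h$ of the signs on $Y$, write $h^\varphi(s)=h(s\circ\varphi)$.

We maintain a list of functions, each depending only on the signs in a clique. Its *score* is the sum of $\Phi(h^\varphi)$ over its members. Initially the list holds the constant $\beta$ and the non-zero terms $-\alpha_{ij}x_{ij}$. By (iii), the initial score is the slack of the collapsed inequality at $x^*$.

Choose a simplicial node $y$, and let $h$ be the sum of the members that depend on $s_y$. They all depend only on $y$ and its neighbours, which are at most $w+1$ nodes. Replace them by $h'=\min_{s_y}h$, and delete $y$. Since $h'\le h$, properties (i) and (ii) show that the score does not increase. The minimum, over all signs, of the sum of the list is unchanged.

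When no nodes remain, the list consists of constants. Their sum is non-negative by validity, and it equals the final score. So the initial score is non-negative. □

If $\Phi$ is linear on each $J_S$, it amounts to a consistent system of probability distributions on sets of $w+1$ signs. This is the Sherali–Adams relaxation [19], whose connection with treewidth is well known [20]. Thus, for each single-crossing $H$, one linear program of polynomial size gives the max-cut value of every weighted $H$-minor-free graph on $n$ nodes, and only its objective depends on the graph. For the converse we will need a non-linear $\Phi$.

## 4 Facets from Eulerian Triangulations

Let $H$ now be a 4-connected plane triangulation in which all degrees are even. Every triangle of $H$ is then a face. Let $z$ be a node of degree four, which exists by Euler's formula. Let its neighbours be $a,b,c,d$ in cyclic order, and put $Q=\{a,b,c,d\}$.

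**Definition 2** *The graph $G=(V,E)$ obtained from $H$ by deleting $z$ and adding the edges $ac$ and $bd$ is called a* crossed triangulation.

Clearly $G$ is single-crossing. With $n=|V|$, we study the inequality

$$x(E)\le 2n-4. \tag{2}$$

**Example 1** If $H$ is the octahedron, then $G=K_5$ and (2) is the pentagonal inequality. If $H$ is a bipyramid over an even circuit and $z$ lies on the circuit, then (2) is an odd bicycle wheel inequality.

**Example 2** Take the grid with nodes $(i,j)$, $0\le i,j\le2m$. In each unit square, add the diagonal joining the two nodes with $i+j$ odd. Surround the grid by a circuit $abcd$, join these four nodes to the four sides of the grid in order, and join $z$ to $Q$. All degrees are even and every triangle is a face, so this triangulation is 4-connected. We call the resulting crossed triangulation $\Gamma_m$. It has $(2m+1)^2+4$ nodes and treewidth at least $2m+1$.

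### 4.1 Validity and roots

A *root* is a sign vector for which (2) holds with equality. A face is *monochromatic* if its three nodes have the same sign. An *inner* face is a face of $H$ not containing $z$.

**Lemma 3** *Inequality (2) is valid. A sign vector is a root in each of the following cases:*

*(i) no inner face is monochromatic, and both signs occur on $Q$;*

*(ii) exactly one inner face is monochromatic, and $Q$ is split as $ab|cd$ or $ad|bc$.*

**Proof.** There are $2n-6$ inner faces. Each has two cut edges unless it is monochromatic. Summing over them gives

$$x(E)=2n-6-\mu+\kappa,$$

where $\mu$ is the number of monochromatic inner faces and

$$\kappa=\tfrac12(x_{ab}+x_{bc}+x_{cd}+x_{da})+x_{ac}+x_{bd}.$$

Now $\kappa=0$ if $Q$ is not split, $\kappa=3$ for the splits in (ii), and $\kappa=2$ otherwise. All degrees in $G$ are even, so $x(E)$ is even. The claims follow. □

An Eulerian plane triangulation has a proper 3-colouring of its nodes and a proper 2-colouring of its faces. Name the node classes so that $a,c\in A$, $b,d\in B$ and $z\in C$. Lemma 3(i) gives the following supply of roots.

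(∗) *Let $K$ be a colour class, and let $I\subseteq V\setminus K$ be stable in $H$. If $K\cup I$ splits $Q$, then $(K\cup I)\setminus\{z\}$ is a root.*

We omit "$\setminus\{z\}$" from now on. We will also use the fact that, by planarity, $H-z$ has no two disjoint paths joining $a$ to $c$ and $b$ to $d$.

### 4.2 Two lemmas on flipping a node

Fix $v\in V\setminus Q$. A root is *$v$-free* if it remains a root when $s_v$ is flipped. Let $u_1,\dots,u_{2t}$ be the neighbours of $v$ in cyclic order, and put $e_i=u_iu_{i+1}$, with indices modulo $2t$. Call a pair $\{i,j\}$ *good* if there is a $v$-free root for which $e_i$ and $e_j$ are the only uncut edges among $e_1,\dots,e_{2t}$.

The next proof uses the classical link between planar cuts and matchings in the dual [10].

**Lemma 4** *The good pairs form a connected graph on the odd indices, and also on the even indices. Moreover, each of the splits $ab|cd$ and $ad|bc$ occurs in some root.*

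**Proof.** Fix a parity, and colour the faces black and white so that $\Delta_i=vu_iu_{i+1}$ is white for the indices $i$ of that parity. Let $N$ be the set of faces containing $v$. Let $\Delta^*$ be a black face containing $z$. Since $v\notin Q$, no face containing $z$ is in $N$.

Let $M$ be the set of edges joining the colour class of $v$ to one fixed other class. Every face has exactly one edge in $M$, and no $e_i$ is in $M$. Direct the dual of $H$ from white to black across $M$, and from black to white across all other edges. Then delete the arcs whose tail is in $N$. A path can now enter $N$ only at a white face $\Delta_i$, by crossing $e_i$.

*Step 1: there are two arc-disjoint paths from $\Delta^*$ to $N$.* Let $X$ be a set of faces that contains $\Delta^*$ and is disjoint from $N$. Among the edges on the boundary of $X$, let $p$ have their black face in $X$, and let $q$ have their white face in $X$. Let $p_M$ and $q_M$ count those that are in $M$. The excess of black over white faces in $X$ equals both $p_M-q_M$ and $(p-q)/3$. Hence the number of arcs leaving $X$ is

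$$p-p_M+q_M=(2p+q)/3.$$

If $p+q\ge4$, this integer is at least two. Otherwise the boundary, being a non-empty union of circuits, is a triangle and hence a face. Since $|N|\ge4$, this forces $X=\{\Delta^*\}$, which has two outgoing arcs. Menger's theorem completes the step.

*Step 2: every white face of $N$ is reachable from $\Delta^*$.* We first show that, if $u\ne v$ is not adjacent to $v$, then the faces around $u$ are mutually reachable. If $u$ has the colour of $v$, they form a directed circuit. Otherwise, every second edge at $u$ leads to a node other than $v$ with the colour of $v$, so its two faces are mutually reachable. The remaining edges at $u$ are not in $M$, and are all crossed in the same rotational direction. The assertion follows.

Now take two adjacent faces outside $N$. Their common edge has an end that is not adjacent to $v$, since otherwise it would form a non-facial triangle with $v$. So the two faces are mutually reachable. The faces outside $N$ tile a disc, so all of them are reachable from $\Delta^*$. Hence so is each white $\Delta_i$.

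*Step 3: if two arc-disjoint paths from $\Delta^*$ end at $\Delta_i$ and $\Delta_j$, then $\{i,j\}$ is good.* Let $M'$ be the symmetric difference of $M$ and the set of edges crossed by the paths. A path passing through a face crosses its unique edge in $M$ and one other edge. Hence every face outside $N$ has exactly one edge in $M'$, except that $\Delta^*$ has three. Among $e_1,\dots,e_{2t}$, only $e_i$ and $e_j$ are in $M'$.

Thus every face of $H-v$ has an even number of edges outside $M'$, and these edges form a cut of $H-v$. For this cut, $\Delta^*$ is the only monochromatic face at $z$. So $Q$ is split as $ab|cd$ or $ad|bc$, with the two nodes of $Q$ in $\Delta^*$ on the same side.

Since $i$ and $j$ have the same parity, the ends of $e_i$ have one sign and the ends of $e_j$ have the other. Either choice of $s_v$ therefore makes exactly one inner face monochromatic. By Lemma 3(ii), both choices give roots.

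Finally, the sets of white faces of $N$ that can be reached by arc-disjoint paths from $\Delta^*$ are the independent sets of a matroid (a gammoid; see [17]). By Steps 1 and 2, it has rank two and no loops. Given a basis $\{\Delta_i,\Delta_j\}$, every other element thus forms a basis with $\Delta_i$ or with $\Delta_j$. Step 3 now gives connectivity. Changing the parity exchanges black and white, and yields the other split of $Q$. □

**Lemma 5** *Let $q=\alpha_0+\sum\alpha_{ij}x_{ij}$ be a quadratic whose value at every $v$-free root is unchanged by flipping $s_v$. Then $\alpha_{uv}=0$ whenever $uv\notin E$, and $\alpha_{uv}$ is the same for all neighbours $u$ of $v$.*

**Proof.** By (1), every $v$-free root satisfies

$$\sum_{u\ne v}\alpha_{uv}s_u=0. \tag{3}$$

Let $u$ be a non-neighbour of $v$. If neither $u$ nor $v$ is in $A$, then $A$ and $A\cup\{u\}$ are $v$-free roots by (∗), and (3) gives $\alpha_{uv}=0$. The same holds with $B$ in place of $A$. By symmetry, there remains only the case $v\in A$, $u\in B$.

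- Suppose that $u\notin Q$. By planarity, $u$ cannot be adjacent to both $a$ and $c$ while $v$ is adjacent to both $b$ and $d$. So some $r\in Q$ is adjacent to neither $u$ nor $v$. Comparing the $v$-free roots $C\cup\{r\}$ and $C\cup\{r,u\}$ gives $\alpha_{uv}=0$.
- Suppose that $u\in Q$. Comparing the $v$-free roots $C\cup\{u\}$ and $C\cup\{a\}$ gives $\alpha_{uv}=\alpha_{av}$. This is zero, since $a$ and $v$ both lie in $A$.

Now put $\lambda_i=\sum_{k=1}^i(-1)^k\alpha_{u_kv}$. One of $A$ and $B$ does not contain $v$. That class is a $v$-free root whose signs alternate around $v$, so $\lambda_{2t}=0$. For a good pair $i<j$, the signs around $v$ are obtained from an alternating pattern by reversing $u_{i+1},\dots,u_j$. So (3) gives $\lambda_i=\lambda_j$. By Lemma 4, $\lambda_i=0$ for all even $i$, and $\lambda_i=\lambda_1$ for all odd $i$. Hence $\alpha_{u_iv}=-\lambda_1$ for every $i$. □

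### 4.3 The facet theorem

From now on, let $f$ denote the quadratic $x(E)-(2n-4)$.

**Theorem 1** *For every crossed triangulation with $n$ nodes, inequality (2) defines a facet of $\mathrm{CUT}_n$.*

**Proof.** It suffices to show that every quadratic $q$ vanishing on the roots is a multiple of $f$.

The graph $G-Q$ is connected. Indeed, each of its components has neighbours at all four nodes of $Q$, by 4-connectivity. Two components would thus give disjoint paths from $a$ to $c$ and from $b$ to $d$ in $H-z$.

Applying Lemma 5 at every node outside $Q$, we find a constant $\gamma$ such that $q-\gamma f$ depends only on the signs in $Q$. The roots induce all seven non-empty cuts of $Q$: use $A$, the four sets $C\cup\{r\}$ with $r\in Q$, and Lemma 4. Up to scaling, the eight cut vectors of $K_4$ have just one affine dependence, with the non-zero coefficients $s_as_bs_cs_d$. Any seven of them therefore affinely span $\mathbb R^6$. So $q-\gamma f=0$. □

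## 5 The Converse

In Subsections 5.1 and 5.2, $G$ is a crossed triangulation with $\mathrm{tw}(G)\ge3w+7$. Let $\bar x$ be the average of the cut vectors of its roots. We will increase one entry of $\bar x$ slightly, so that (2) is violated, and then apply Lemma 2.

Put $r=w+1$. Since $\mathrm{tw}(G-Q)\ge3r$, a haven of $G-Q$ gives a component $Z(S)$ of $G-Q-S$ for every $S\subseteq V$ with $|S|\le3r$. These components shrink as $S$ grows. Pursuit strategies of this kind are a familiar tool in lower bounds for local consistency; see, e.g., [1].

### 5.1 A locally linear functional

Let $\mathcal N\subseteq J_V$ be the space of functions that agree with some quadratic on all roots.

**Lemma 6** *There is a real function $\theta$, defined on the union of the spaces $J_S\cap\mathcal N$ with $|S|\le3r$ and linear on each of them, such that:*

*(i) $\theta(h)=0$ if $h$ vanishes on all roots;*

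*(ii) $\theta(h)$ is the coefficient of $x_{ac}$ in $h$ if $h$ is a quadratic.*

**Proof.** Let $h\in J_S$ agree with the quadratic $q$ on the roots. Since $h$ does not depend on any sign in $Z(S)$, Lemma 5 applies to $q$ at every node of $Z(S)$. As $Z(S)$ is connected, there is a constant $\gamma$ such that $q_h=q-\gamma f$ does not depend on any sign in $Z(S)$.

By Theorem 1, and because $f$ depends on every sign, $q_h$ is the only quadratic with this property that agrees with $h$ on the roots. Enlarging $S$ shrinks $Z(S)$, and so leaves $q_h$ unchanged. There is a unique smallest $S$ with $h\in J_S$, so $q_h$ depends only on $h$.

Uniqueness also shows that $h\mapsto q_h$ is linear on each $J_S\cap\mathcal N$, that $q_h=0$ in case (i), and that $q_h=h$ in case (ii). Let $\theta(h)$ be the coefficient of $x_{ac}$ in $q_h$. □

### 5.2 A sublinear extension

We next extend $\theta$ beyond $\mathcal N$, at the price of giving up linearity. Recall that a function is *sublinear* if it is convex and positively homogeneous.

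**Lemma 7** *There is a real function $\psi$ on the union of the spaces $J_S$ with $|S|\le r$ that is sublinear on each of them, and satisfies*

$$\psi(h+g)=\psi(h)+\theta(g)\qquad(h\in J_S,\ g\in J_S\cap\mathcal N). \tag{4}$$

**Proof.** In this proof, $S$, $S'$ and $S''$ are sets of at most $r$ nodes. Let $U=J_V/\mathcal N$, write $[h]$ for the class of $h$, and let $U_S$ be the image of $J_S$. For each $S$, choose a linear functional $\Lambda_S$ on $J_S$ that agrees with $\theta$ on $J_S\cap\mathcal N$. These choices may disagree with one another, so we will correct them.

For $u\in U_S\cap U_{S'}$, pick $h\in J_S$ and $h'\in J_{S'}$ with $[h]=[h']=u$, and set

$$d_{S,S'}(u)=\Lambda_S(h)-\Lambda_{S'}(h')-\theta(h-h').$$

Since $\theta$ is linear on $J_{S\cup S'}\cap\mathcal N$, this is independent of the choice of $h$ and $h'$, and is linear in $u$. Since $\theta$ is linear on $J_{S\cup S'\cup S''}\cap\mathcal N$, we have

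$$d_{S,S''}-d_{S',S''}=d_{S,S'}\quad\text{on }U_S\cap U_{S'}\cap U_{S''}. \tag{5}$$

Choose a complete simplicial fan in $U$ in which each $U_S$ is a union of cones. To obtain one, take a finite arrangement of linear hyperplanes with pointed cells, such that every $U_S$ is an intersection of some of them, and triangulate it. Fix a generator $\rho$ for each ray.

Each $u\in U$ has a unique expression $u=\sum_\rho t_\rho(u)\rho$ using only the generators of the smallest cone containing $u$. The functions $t_\rho$ are continuous, and linear on each cone. If $u\in U_S$, then all the generators used lie in $U_S$.

For each generator $\rho$ lying in some $U_S$, fix one such set and call it $S(\rho)$. Define

$$c_S(u)=\sum_{\rho\in U_S}t_\rho(u)\,d_{S,S(\rho)}(\rho)\qquad(u\in U).$$

By (5), $c_S-c_{S'}=d_{S,S'}$ on $U_S\cap U_{S'}$. In particular,

$$\Lambda_S(h)-c_S([h])=\Lambda_{S'}(h)-c_{S'}([h])\qquad(h\in J_S\cap J_{S'}). \tag{6}$$

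For each cone of codimension one, choose a non-zero linear form $\eta$ vanishing on it. Put $\nu(u)=\omega\sum_\eta|\eta(u)|$, where $\omega>0$. On crossing such a cone in the direction of increasing $\eta$, the gradient of $c_S$ jumps by a fixed multiple of $\eta$. The gradient of $\nu$ jumps by a multiple of $\eta$ with factor at least $2\omega$. Hence, for large $\omega$, each of the finitely many functions $\nu-c_S$ is convex along generic lines, and therefore convex by continuity.

Now set

$$\psi(h)=\Lambda_S(h)-c_S([h])+\nu([h])\qquad(h\in J_S).$$

This is well defined by (6), and it is sublinear on each $J_S$. It satisfies (4) because $[h+g]=[h]$. □

**Theorem 2** *Let $G$ be a crossed triangulation with $\mathrm{tw}(G)\ge3w+7$. Let $x^*$ be obtained from $\bar x$ by adding $\varepsilon$ to the entry for $ac$. For all sufficiently small $\varepsilon>0$, the point $x^*$ lies in $P_n(T_w)$ and violates (2). In particular, $G$ is not $T_w$-friendly.*

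**Proof.** Clearly $x^*(E)=2n-4+\varepsilon$. Write $\langle h\rangle$ for the average of $h$ over the roots, and put

$$\Phi(h)=\langle h\rangle+\varepsilon\psi(h).$$

We check the conditions of Lemma 2. Condition (i) holds because $\psi$ is sublinear. For a quadratic $q\in J_S$, equation (4) gives $\psi(q)=\theta(q)$. So $\Phi(q)=q(x^*)$ by Lemma 6(ii), which is condition (iii).

By (4) and Lemma 6(i), the value of $\psi$ on $J_S$ depends only on the restriction of its argument to the roots. Since $\psi$ is continuous and positively homogeneous on each of these finitely many spaces, there is a constant $C_0>0$ with $\psi(h)\le C_0\langle|h|\rangle$ on all of them. If $\varepsilon\le1/C_0$ and $h\le0$, then

$$\Phi(h)\le(\varepsilon C_0-1)\langle|h|\rangle\le0.$$

This is condition (ii). □

So the least $w$ for which a crossed triangulation $G$ is $T_w$-friendly lies between $\mathrm{tw}(G)/3-2$ and $\mathrm{tw}(G)$. Single-crossing graphs on $n$ nodes have treewidth $O(\sqrt n)$. By Example 2, the least $w$ that works for all of them is therefore $\Theta(\sqrt n)$.

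For $w\ge4$, no linear $\Phi$ could have been used. Conditioning on $s_as_b$ would express $x^*$ as a convex combination of points that satisfy the triangle inequalities and have $x_{ab}\in\{0,1\}$. Such points satisfy (2), because $G/ab$ is planar (compare [13]). Thus, the Sherali–Adams relaxation on five-node sets is not implied by $T_w$ for any fixed $w$.

### 5.3 The characterisation

We can now prove the main result.

**Theorem 3** *For any class $\mathcal G$ of graphs, the following are equivalent:*

*(a) some single-crossing graph is a minor of no member of $\mathcal G$;*

*(b) for some $w$, every member of $\mathcal G$ is $T_w$-friendly;*

*(c) for some $w$, every member of $\mathcal G$ is $(T_w\cup L_w)$-friendly.*

*More precisely, no $(T_w\cup L_w)$-friendly graph has $\Gamma_{2w+2}$ as a minor.*

**Proof.** Proposition 1 shows that (a) implies (b), and (b) clearly implies (c). By Lemma 1, it remains to show that $G=\Gamma_{2w+2}$ is not $(T_w\cup L_w)$-friendly. Its treewidth is at least $4w+5\ge3w+7$, so Theorem 2 applies. We show that $x^*$ also satisfies $L_w$ when $\varepsilon$ is small.

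Given an inequality $\alpha^Tx\le\beta$, consider the matrix of its coefficients with rows indexed by the grid nodes $(2i,0)$ and columns by the grid nodes $(2j,1)$, for $0\le i,j\le w$. For (2), this is the identity matrix. For a member of $L_w$, it is singular.

The valid inequalities with $\|(\alpha,\beta)\|=1$ for which this matrix is singular form a compact set. By Theorem 1, none of them is tight at $\bar x$. Their slacks at $\bar x$ thus have a positive lower bound, and they all hold in a neighbourhood of $\bar x$. □

The proof of Proposition 1 does not use identification of nodes. So (a) is also equivalent to friendliness for the smaller family of valid inequalities whose own support has treewidth at most some fixed $w$.

The theorem also limits what can be achieved by other families.

**Corollary 1** *Let $F$ consist of the collapsings of some valid inequalities whose supports exclude a fixed single-crossing minor. Then the $F$-friendly graphs also exclude a fixed single-crossing minor. In particular, the 4-connected non-planar $F$-friendly graphs have bounded treewidth.*

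**Proof.** By Proposition 1, the supports are $T_w$-friendly for some $w$. So the given inequalities are implied by $T_w$. Since $T_w$ is closed under collapsing, their collapsings are implied too. Hence $F$-friendly graphs are $T_w$-friendly, and Theorem 3 applies. The last statement follows from the Robertson–Seymour theorem, since a 4-connected graph built by $k$-sums with $k\le3$ is a subgraph of one summand. □

It was proposed in [12, Section 5] to study friendliness for the odd bicycle wheel and 2-circulant inequalities. Theorem 3 shows that the resulting graphs have no $\Gamma_{10}$ minor. This holds even if all switchings, subdivisions and collapsings are included, along with all gap inequalities.

## 6 Facets with Large Coefficients

We now turn to descriptions of $\mathrm{CUT}(G)$ in the original edge variables. The notation of this section is independent of the previous two.

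### 6.1 A planar network

We use a *bidirected* network (see [17]), in which each end of an edge is a head or a tail. An *arc* has one of each, a *source edge* has two heads, and a *sink edge* has two tails.

Fix $k\ge2$, and put $D=2^{k+1}$ and $y_i=D-2^i$. The nodes are $z,t,t'$, nodes $h_i,h_i'$ for $1\le i\le k+1$, and nodes $b_i,p_i,q_i$ for $1\le i\le k$. There are arcs in both directions between $z$ and each of $t$ and $t'$, and a sink edge $\ell=tt'$, all of weight zero. The other edges are as follows, for all $i$ for which their ends exist.

| Edges | Weight of each |
|---|---|
| arcs $g_i:h_i\to t$ and $g_i':h_i'\to t'$ | $2^i$ |
| arcs $u_i:h_i\to h_i'$ and $u_i':h_i'\to h_i$; sink edge $a_i=h_i't'$ | $0$ |
| source edge $c_i=h_i'h_{i+1}'$ | $y_i+y_{i+1}$ |
| arc $e_i:t\to b_i$ | $-y_i$ |
| arcs $b_i\to p_i$ and $p_i\to q_i$; sink edge $b_iq_i$ | $0$ |
| arcs $\xi_i:p_i\to h_i$ and $\eta_i:q_i\to h_{i+1}$; source edges $\xi_i'=p_ih_i'$ and $\eta_i'=q_it$ | $y_i$ |

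The edges in the last row are the *exits* of the triangle $b_ip_iq_i$.

The network is planar. Draw $t$ and $t'$ as an upper and a lower horizontal segment. Place $z$ outside, with its outgoing arcs at their left ends and its incoming arcs at their right ends. Between the segments, place the pairs $h_i,h_i'$ from left to right, with $h_i$ above $h_i'$. Put the $i$th triangle above $c_i$, and $\ell$ at the far right. The edges meet the upper segment in the order $g_1,e_1,\eta_1',g_2,e_2,\eta_2',\dots,g_{k+1},\ell$.

A *flow* is an edge set with equally many heads and tails at every node other than $z$. At $z$, it must use exactly the two outgoing arcs (*type 1*) or exactly the two incoming arcs (*type 2*). We write flows as sums of edges, omitting the arcs at $z$.

**Lemma 8** *Flows of type 1 have weight at least $0$, and flows of type 2 have weight at least $2D$.*

**Proof.** A flow has even degree at every node. So, if it uses $e_i$, it also uses an exit of the $i$th triangle. This proves the first claim.

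For the second, give potential $D$ to $t$ and $t'$, potential $y_i$ to $h_i$ and $h_i'$, and potentials $2^i,0,-2^i$ to $b_i,p_i,q_i$. For each edge not at $z$, the weight is at least the total potential of its heads minus that of its tails. Summing over a flow of type 2 gives $2D$. □

Call a flow *tight* if it attains its bound. For an exit $\zeta$ of the $i$th triangle, let $R(\zeta)$ consist of $e_i$, a path in the triangle, and $\zeta$. The paths for $\xi_i,\xi_i',\eta_i,\eta_i'$ are $b_ip_i$, $b_iq_ip_i$, $b_ip_iq_i$ and $b_iq_i$, respectively. Then

$$R(\xi_i)+R(\xi_i')-\xi_i-\xi_i'=R(\eta_i)+R(\eta_i')-\eta_i-\eta_i'. \tag{7}$$

The flows $\ell$ and $\ell+u_i+u_i'$ are tight, of type 1. So are the flows on the left below, while those on the right are tight, of type 2:

$$\begin{aligned}
F_1&=R(\xi_i)+u_i+a_i, & F_5&=\xi_i+\xi_i'+g_i+g_i',\\
F_2&=R(\xi_i')+a_i, & F_6&=\eta_i+\eta_i'+u_{i+1}+g_{i+1}',\\
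F_3&=R(\eta_i)+u_{i+1}+a_{i+1},\quad & F_7&=c_i+u_i'+g_i+g_{i+1}',\\
F_4&=R(\eta_i')+\ell, & F_8&=c_i+g_i'+u_{i+1}'+g_{i+1}.
\end{aligned}$$

The flow $X_{i+1}=R(\eta_i)+g_{i+1}+\ell$ is of type 1 and is not tight.

**Lemma 9** *If an affine function $\sigma$ vanishes on the tight flows just listed, then $\sigma(X_{k+1})=2^{k-1}\sigma(X_2)$.*

**Proof.** Let $\lambda$ be the linear part of $\sigma$, and put

$$\rho_i=\lambda(g_i-u_i-a_i+\ell),\qquad \rho_i'=\lambda(g_i'-a_i+\ell).$$

Comparing $X_{i+1}$ with $F_3$ gives $\sigma(X_{i+1})=\rho_{i+1}$. Comparing $F_1+F_2+F_6$ with $F_3+F_4+F_5$, and using (7), gives $\rho_{i+1}'=\rho_i+\rho_i'$. Also $\lambda(u_i')=-\lambda(u_i)$, so comparing $F_7$ with $F_8$ gives $\rho_{i+1}-\rho_{i+1}'=\rho_i-\rho_i'$. In each comparison, the arcs at $z$ cancel. Adding the two recurrences yields $\rho_{i+1}=2\rho_i$. □

### 6.2 From flows to cuts

**Theorem 4** *For every $k\ge2$, there is a single-crossing graph $G$, with $O(k)$ nodes and treewidth bounded by an absolute constant, such that some facet of $\mathrm{CUT}(G)$ has the following property. Every inequality with integer coefficients that defines it has a coefficient of absolute value $\Omega(2^k/k)$.*

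**Proof.** We first make all nodes other than $z$ cubic, preserving planarity. Replace $t$ and $t'$ by paths directed from left to right, with one node for each incident edge not at $z$. Replace every other node except $z$ by a directed circuit, with one node for each incident edge. Give the new arcs weight zero.

Flows of the expanded network contract to flows of the original one, so Lemma 8 still holds. Conversely, each listed flow, and each $X_i$, lifts to the expanded network. Indeed, its heads and tails alternate along each segment, starting with a head, and it has at most one head at each node that was replaced by a circuit.

Let $G$ be the planar dual, made simple, with both diagonals added in the four-sided face corresponding to $z$. It is single-crossing and has $O(k)$ nodes. Apart from the four nodes of that face, its nodes fall into a sequence of groups of bounded size, with edges only inside a group or between consecutive groups. So its treewidth is bounded.

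The cuts of $G$ correspond to the edge sets of the expanded network with all degrees even. At a cubic node, flow conservation has the form $x_e=x_{e'}+x_{e''}$, and the inequality $x_e\le x_{e'}+x_{e''}$ holds for all cuts. The condition at $z$ says that one specified diagonal is cut and the other is not. Hence the flows are the vertices of a face of $\mathrm{CUT}(G)$.

The type of a flow is an affine function on this face. So, by Lemma 8, the tight flows are the vertices of a smaller face. Some facet of $\mathrm{CUT}(G)$ therefore contains all tight flows, but not a given lift of $X_2$. Let $\sigma$ be the slack of an inequality with integer coefficients defining this facet.

Each new directed circuit can be added to the lift of $\ell$ that avoids all these circuits, and the result is tight. So the coefficients of $\sigma$ sum to zero around each new circuit. On the new circuits and paths, the coefficients are thus differences of node potentials. By flow conservation, the value of $\sigma$ on a flow is an affine function of the contracted flow.

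Lemma 9 now gives $\sigma(X_{k+1})=2^{k-1}\sigma(X_2)\ge2^{k-1}$. The slack of a cut is at most the sum of the absolute values of the coefficients, and $G$ has $O(k)$ edges. □

Graphs of bounded treewidth exclude a fixed planar grid. So, for a suitable single-crossing graph $H$, any description of the kind requested in [7, Question 1] must involve exponentially large coefficients.

## 7 Further Work

For crossed triangulations, the least $w$ giving $T_w$-friendliness is within a constant factor of the treewidth. For general 4-connected non-planar graphs, we have shown only that each parameter is bounded by a function of the other. It would be interesting to know whether a linear relation holds there too.

The inequalities (2) are all implied by a linear program of polynomial size, as noted after Theorem 2. A fast combinatorial algorithm to separate a family containing them, perhaps along the lines of [14], could be useful in practice. We do not know the complexity of exact separation for $T_w$ when $w\ge4$.

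Finally, the facets in Theorem 4 are facets of $\mathrm{CUT}(G)$, and need not be facets of $\mathrm{CUT}_n$. We leave open whether $\mathrm{CUT}_n$ itself has facets with single-crossing support and unbounded coefficients.
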